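# On Superlinear Convergence of Secant Methods with a Fixed Random Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rank-one secant method for $F(x)=0$ in which the scale vector $v$ is chosen once and never changed. Besides the initial matrix $B_0$, the method stores only a fixed number of vectors. Let $F'$ be nonsingular and Hölder continuous at a solution $x_*$, and put $J=B_0^{-1}F'(x_*)$. We prove that the method converges locally with R-order greater than one if $v$ is orthogonal to no eigenvector of $J$ and updates with extremely small denominators are skipped. No restart is used, and $B_0$ need not approximate the Jacobian. For every such $F$, a random diagonal $B_0$ and a random $v$ satisfy the eigenvector condition with probability one. For a Gaussian scale without skipping, we also show that any prescribed linear rate is beaten with high probability after a number of steps independent of the dimension, given bounds on $\|I-J\|_{\rm F}$ and $\|J^{-1}\|$. This last result holds from every starting point for affine systems, and over a finite horizon from sufficiently close starting points for nonlinear systems.

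*AMS 2020 Mathematics Subject Classification.* 65H10, 65F10, 90C53.

*Key words and phrases.* Secant methods, limited memory, R-superlinear convergence, random scale, induced dimension reduction.

## §1. Introduction

Let $F:\Omega\subset\mathbb R^n\to\mathbb R^n$ be differentiable. We are concerned with solving

$$F(x)=0 \tag{1.1}$$

from values of $F$ alone. A rank-one secant method replaces the Jacobian in Newton's method by a matrix $B_k$ and computes

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k+\frac{(y_k-B_ks_k)v_k^\top}{v_k^\top s_k}, \tag{1.2}$$

where $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. The vector $v_k$ is called the *scale*. Broyden's method takes $v_k=s_k$.

Broyden, Dennis and Moré [4] proved local Q-superlinear convergence when $B_0$ is close to the Jacobian and the scale is close to the step after a suitable weighting. Ogasawara [13] showed that it suffices for the angle between the two weighted vectors to vanish like a power of the error. Gay [8] proved that Broyden's method is $2n$-step quadratically convergent, and explicit rates are given in [12]. Random directions are used in [18], together with additional Jacobian information.

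These results concern methods that keep an $n\times n$ matrix or a growing list of vectors. If only the last few steps are kept as scales, superlinear convergence is lost; see the example in Section 3. The general local theory of Anderson acceleration with fixed depth likewise gives a linear rate [16], and the superlinear theory for aggregated limited-memory BFGS allows the memory to reach $n$ pairs [2]. Higher orders are known for schemes that restart an inner process. Examples are conjugate gradients with exact line searches [7] and the topological epsilon algorithm under a nondegeneracy hypothesis [11].

In this paper we give up the angle condition and take

$$v_k=v\quad\text{for all }k .$$

Each update then overwrites the preceding one, so that $B_k-B_0$ has rank at most one without any truncation. Our main result is that *superlinear convergence survives*, in the R-sense. It requires the standard assumptions on $F$, a rule for skipping nearly undefined updates, and the condition that $v$ be orthogonal to no eigenvector of $B_0^{-1}F'(x_*)$. With a random diagonal $B_0$ and a random $v$, this condition holds almost surely. We thus obtain a locally R-superlinearly convergent method with $O(n)$ storage, and with $O(n)$ arithmetic and one evaluation of $F$ per step. It needs no line search, restart, symmetry or initial approximation to the Jacobian. We know of no earlier secant method for which this has been proved.

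The linear algebra behind the method is known. Gay's finite termination theorem [8] allows arbitrary scales as long as no breakdown occurs. On a linear system, the fixed-scale iteration is the simplest form of the induced dimension reduction (IDR) method [17, 15], which grew out of Sonneveld's experiments with secant methods. Almost sure absence of exact breakdown in Lanczos methods is due to Joubert [10], and Sonneveld [14] gave a partly heuristic stochastic analysis of IDR. Our contributions are the control of near-breakdowns along an infinite nonlinear run and a convergence estimate that does not depend on $n$.

Section 2 defines the method and lists our assumptions. Section 3 proves local superlinear convergence (Theorems 1 and 2). Section 4 shows that, for a Gaussian scale and an initial error of bounded Frobenius norm, the acceleration sets in after a number of steps independent of $n$. This is done first for affine systems (Theorem 3), and then for nonlinear systems over a finite horizon (Theorem 4).

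## §2. Notation, Basic Properties and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathcal N(a;\varepsilon)$ for the open ball with center $a$ and radius $\varepsilon$. Eigenvectors may be complex. The assumptions on $F$ are those of [13].

**(A1)** $F$ is differentiable on an open convex set $\Omega$.

**(A2)** $F(x_*)=0$ for some $x_*\in\Omega$.

**(A3)** $F'(x_*)$ is nonsingular.

**(A4)** There are $\xi\ge0$, $p\in(0,1]$ and $\varepsilon_{\rm c}>0$ such that $\|F'(x)-F'(x_*)\|\le\xi\|x-x_*\|^p$ on $\mathcal N(x_*;\varepsilon_{\rm c})\subset\Omega$.

Fix a nonsingular $B_0$, a vector $v\neq0$ and any $\kappa\in(0,1]$. The *fixed-scale method* is (1.2) with $v_k=v$, except that the update is carried out only if

$$\min\{|v^\top s_k|,\ |v^\top B_0^{-1}y_k|\}\ge\kappa_k\|v\|\|s_k\|,\qquad \kappa_k=\frac{\kappa}{k!}. \tag{2.1}$$

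In that case the index $k$ is *accepted*. Otherwise it is *skipped*, and $B_{k+1}=B_k$. The first half of (2.1) is the angle inequality of [13], but the admissible angle now tends to $\pi/2$ instead of zero.

The *plain method* accepts every index, and it breaks down if one of the two products on the left of (2.1) vanishes. In both methods, if $F(x_k)=0$, we stop and set all later iterates equal to $x_k$.

Put

$$J=B_0^{-1}F'(x_*),\qquad K=I-J .$$

The following *eigenvector condition* replaces the scale condition of [13].

**(EC)** $v^\top w\ne0$ for every eigenvector $w$ of $J$.

This is Hautus's test for observability [9]. It gives a constant $c_0$ such that

$$\|s\|\le c_0\max_{0\le j<n}|v^\top K^js|\qquad\text{for all }s\in\mathbb R^n. \tag{2.2}$$

Indeed, the common kernel of these $n$ functionals is invariant under $K$ by the Cayley–Hamilton theorem. If it were nontrivial, its complexification would contain an eigenvector.

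Replacing $F$ and $B_k$ by $B_0^{-1}F$ and $B_0^{-1}B_k$ changes neither the iterates nor the test. In the lemmas and their proofs we therefore assume

$$x_*=0,\qquad B_0=I,\qquad F'(x_*)=J .$$

By (A4), with an adjusted $\xi$, all $x,x'\in\mathcal N(0;\varepsilon_{\rm c})$ satisfy

$$\|F(x')-F(x)-J(x'-x)\|\le\xi\max\{\|x\|,\|x'\|\}^p\,\|x'-x\|. \tag{2.3}$$

After decreasing $\varepsilon_{\rm c}$, we may also assume that $\varepsilon_{\rm c}\le1$ and that, for some $c_1\ge1$,

$$c_1^{-1}\|x'-x\|\le\|F(x')-F(x)\|\le c_1\|x'-x\|. \tag{2.4}$$

**Lemma 1.** *In either method, as long as it is defined,*

$$B_k=I+b_kv^\top,\qquad B_k^{-1}=I+d_kv^\top .$$

*Here $b_k=d_k=0$ if no index below $k$ is accepted. Otherwise, if $i$ is the last accepted index below $k$, then*

$$b_k=\frac{y_i-s_i}{v^\top s_i},\qquad d_k=\frac{s_i-y_i}{v^\top y_i}. \tag{2.5}$$

*Proof.* No update changes the matrix on $v^\perp$. Hence $B_k$ is the identity on $v^\perp$ and maps $s_i\notin v^\perp$ to $y_i\notin v^\perp$. These properties determine $B_k$ and its inverse. □

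Thus a step is $s_k=-F(x_k)-d_k\,v^\top F(x_k)$, and the single vector $d_k$ carries all the secant information. For a general $B_0$, each step also needs one solution of a linear system with $B_0$.

## §3. Superlinear Convergence of the Fixed-scale Method

Throughout this section we assume (A1)–(A4). The lemmas also assume (EC). The method is invariant under sizing of $v$, so we take $\|v\|=1$.

We do not use bounded deterioration. The following crude bounds are sufficient. If $x_0,\dots,x_k\in\mathcal N(0;\varepsilon_{\rm c})$, then (2.1), (2.4) and (2.5) give

$$\|b_k\|,\ \|d_k\|\le\frac{1+c_1}{\kappa_{k-1}}\qquad(k\ge1). \tag{3.1}$$

Hence $\|B_k^{\pm1}\|\le3c_1/\kappa_k$. With $\Lambda_k=4c_1^2/\kappa_k\ge4$, it follows that

$$\|x_{k+1}\|\le\Lambda_k\|x_k\|,\qquad\|x_k\|\le\Lambda_k\|s_k\|. \tag{3.2}$$

We first recall a special case of the IDR theorem [17, 15].

**Lemma 2.** *Let $\mathcal S=\{z:v^\top Jz=0\}$, $\mathcal G_0=\mathbb R^n$ and $\mathcal G_{j+1}=K(\mathcal G_j\cap\mathcal S)$. Then $\mathcal G_n=\{0\}$.*

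*Proof.* By induction the spaces decrease, and they remain constant once two consecutive ones agree. Hence $\mathcal G_n=K(\mathcal G_n\cap\mathcal S)$. Comparing dimensions shows that $\mathcal G_n\subset\mathcal S$ and $K\mathcal G_n=\mathcal G_n$. Every $z\in\mathcal G_n$ therefore satisfies $v^\top K^jJz=0$ for all $j$, and (2.2) gives $z=0$. □

The next lemma is the key to the section. It shows that the method leaves a near-breakdown by itself, although the matrix in use may be very ill-conditioned.

**Lemma 3.** *There exist an integer $\bar k\ge1$ and $\varepsilon_1\in(0,\varepsilon_{\rm c}]$ with the following property. If $k\ge\bar k$ and $x_0,\dots,x_{k+2n-1}$ are nonzero points of $\mathcal N(0;\varepsilon_1)$, then at least one of the indices $k,\dots,k+2n-2$ is accepted.*

*Proof.* In this proof, $C$ denotes constants that depend only on $J$ and $v$. Let $\delta\in(0,1)$ be small in terms of these constants. Choose $\varepsilon_1$ and $\bar k$ so that $\xi\varepsilon_1^p\le\delta$ and $(3+2c_1)/\bar k\le\delta$.

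Suppose that every index in $\mathcal I=\{k,\dots,k+2n-2\}$ is skipped. Write $B=B_k$, $b=b_k$ and $d=d_k$. For $l\in\mathcal I$ we have $\kappa_l\le\kappa_{k-1}/k$. Hence (3.1) and (2.3) give

$$\kappa_l(1+\|b\|)\le\delta,\qquad\kappa_l(1+2\|d\|)\le\delta,\qquad\|y_l-Js_l\|\le\delta\|s_l\|. \tag{3.3}$$

Put $u_l=(1+\|b\|)\,v^\top s_l$. If $l,l+1\in\mathcal I$, then $B(s_{l+1}-s_l)=-y_l$, that is,

$$s_{l+1}=s_l-y_l-b\,v^\top(s_{l+1}-s_l).$$

Consequently

$$\|s_{l+1}-Ks_l\|\le\delta\|s_l\|+|u_{l+1}-u_l|. \tag{3.4}$$

We also have $v^\top(s_{l+1}-s_l)=-(1+v^\top d)\,v^\top y_l$, while $BB^{-1}=I$ gives $(1+v^\top d)b=-d$. Therefore

$$|u_{l+1}-u_l|\le(1+2\|d\|)\,|v^\top y_l|. \tag{3.5}$$

Call $l\in\mathcal I$ *of the first kind* if $|v^\top s_l|<\kappa_l\|s_l\|$. For such an index, $|u_l|\le\delta\|s_l\|$.

The remaining indices are *of the second kind*. They satisfy $|v^\top y_l|<\kappa_l\|s_l\|$, and so $|v^\top Js_l|\le2\delta\|s_l\|$. If $l$ is of the second kind and $l+1\in\mathcal I$, then (3.3)–(3.5) give

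$$|u_{l+1}-u_l|\le\delta\|s_l\|,\qquad\|s_{l+1}-Ks_l\|\le2\delta\|s_l\|. \tag{3.6}$$

Assume first that the last $n$ indices of $\mathcal I$ are all of the second kind, and put $s=s_{k+n-1}$. By (3.6), $\|s_{k+n-1+j}-K^js\|\le C\delta\|s\|$ for $0\le j<n$. Hence $|v^\top K^jJs|\le C\delta\|s\|$ for these $j$. Now (2.2) yields $\|s\|\le C\delta\|s\|$, which is impossible for small $\delta$ because $s\ne0$.

Otherwise some index $t\ge k+n-1$ is of the first kind. We claim that

$$|u_l|\le C\delta\|s_l\|\qquad(k\le l\le t). \tag{3.7}$$

This holds at indices of the first kind. At an index $l<t$ of the second kind, (3.6) gives $|u_l|\le|u_{l+1}|+\delta\|s_l\|$ and $\|s_{l+1}\|\le(\|K\|+2)\|s_l\|$. So (3.7) follows by backward induction over fewer than $2n$ indices.

Substituting (3.7) into (3.4), we obtain

$$\|s_{l+1}-Ks_l\|\le C\delta(\|s_l\|+\|s_{l+1}\|)\qquad(k\le l<t).$$

For small $\delta$ this implies $\|s_{l+1}-Ks_l\|\le C\delta\|s_l\|$. Since $|v^\top s_l|\le|u_l|$, it follows that $|v^\top K^js_k|\le C\delta\|s_k\|$ for $0\le j<n$. This again contradicts (2.2). □

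Skipping delays the descent through the spaces $\mathcal G_j$ but never undoes it. This leads to a multistep estimate in the spirit of Gay [8].

**Lemma 4.** *Let $N=2n^2$. There is a constant $\nu$, independent of $k$ and $x_0$, such that*

$$\|x_{k+N}\|\le\Lambda_{k+N}^{\nu}\|x_k\|^{1+p} \tag{3.8}$$

*whenever $k\ge\bar k$ and $x_0,\dots,x_{k+N}\in\mathcal N(0;\varepsilon_1)$. If no index from $k$ on is skipped, the same holds with $N=2n$.*

*Proof.* We may assume $x_{k+N}\neq0$. Put $\Lambda=\Lambda_{k+N}$. Call a quantity *negligible* if it is at most $\Lambda^\nu\|x_k\|^{1+p}$ for some $\nu$ independent of $k$ and $x_0$. Constant factors can be absorbed because $\Lambda\ge4$. By (3.2),

$$\|x_l\|\le\Lambda^N\|x_i\|\qquad(k\le i\le l\le k+N).$$

Let $l<k+N$, and suppose that the last accepted index $i$ below $l$ satisfies $i\ge k$. Define

$$\gamma=\frac{v^\top F(x_l)}{v^\top y_i},\qquad z=x_l-\gamma s_i,\qquad\rho=F(x_l)-\gamma y_i-Jz .$$

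From (2.1) and (3.2),

$$|\gamma|\le\frac{c_1\|x_l\|}{\kappa_i\|s_i\|}\le\Lambda^{N+2}.$$

Since $\rho=(F(x_l)-Jx_l)-\gamma(y_i-Js_i)$, inequality (2.3) shows that $\|\rho\|$ is negligible. Lemma 1 and the definition of $\gamma$ give

$$x_{l+1}=Kz-\rho,\qquad v^\top Jz=-v^\top\rho. \tag{3.9}$$

We prove by induction on $j=0,\dots,n$ that $\operatorname{dist}(x_l,\mathcal G_j)$ is negligible for all $l$ with $k+2nj\le l\le k+N$. The case $j=0$ is trivial.

Assume the assertion for some $j<n$, and put $k'=k+2nj$. Let $k'+2n-1\le l<k+N$. By Lemma 3, the last accepted index $i$ below $l$ is at least $k'$. The induction hypothesis therefore applies to $x_l$, $x_i$ and $x_{i+1}$, and so $\operatorname{dist}(z,\mathcal G_j)$ is negligible.

Two seminorms on $\mathbb R^n$ with the same kernel are equivalent. Hence

$$\operatorname{dist}(z,\mathcal G_j\cap\mathcal S)\le C\big(\operatorname{dist}(z,\mathcal G_j)+|v^\top Jz|\big),$$

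where $C$ depends only on $J$ and $v$. By (3.9), $\operatorname{dist}(x_{l+1},\mathcal G_{j+1})$ is negligible. This completes the induction, and Lemma 2 gives (3.8).

If nothing is skipped, then $i=l-1$, and the same induction works with $k+2j$ in place of $k+2nj$. □

We can now prove the main result.

**Theorem 1.** *Let $F$ satisfy* (A1)–(A4), *let $B_0$ be any nonsingular matrix, and let $v$ satisfy* (EC). *Then there exist $\varepsilon,c>0$ such that, for every $x_0\in\mathcal N(x_*;\varepsilon)$, the fixed-scale method is well-defined and*

$$\|x_k-x_*\|\le\exp\!\big(-c\,(1+p)^{k/(2n^2)}\big),\qquad k=0,1,\dots. \tag{3.10}$$

*Thus $\{x_k\}$ converges R-superlinearly, with R-order at least $(1+p)^{1/(2n^2)}$. On any such run with only finitely many skipped indices, the R-order is at least $(1+p)^{1/(2n)}$.*

*Proof.* Put $N=2n^2$, $\beta=1+p$ and $k_m=\bar k+mN$. Define

$$\alpha_m=\max\{\nu,N\}\log\Lambda_{k_{m+1}},\qquad S_m=\sum_{j\ge m}\alpha_j\beta^{-j},\qquad T=1+\log(1/\varepsilon_1).$$

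The series converges because $\alpha_m=O(m\log m)$. By (3.2), we can choose $\varepsilon$ so that $\|x_l\|\le e^{-T-S_0}$ for all $l\le\bar k$.

We show by induction that $x_0,\dots,x_{k_m}\in\mathcal N(0;\varepsilon_1)$ and

$$\|x_{k_m}\|\le\exp\!\big(-\beta^m(T+S_m)\big). \tag{3.11}$$

This is true for $m=0$. Suppose that it holds for $m$. Successive applications of (3.2) give

$$\|x_l\|\le e^{\alpha_m}\|x_{k_m}\|\le e^{-\beta^mT}<\varepsilon_1\qquad(k_m\le l\le k_{m+1}). \tag{3.12}$$

In particular, these iterates are defined. Lemma 4 now yields

$$\|x_{k_{m+1}}\|\le\exp\!\big(\alpha_m-\beta^{m+1}(T+S_m)\big)\le\exp\!\big(-\beta^{m+1}(T+S_{m+1})\big).$$

This proves (3.11). Inequality (3.10) follows from (3.12) with $c=\beta^{-1-\bar k/N}$.

If only finitely many indices are skipped, repeat the argument with $N=2n$, starting from a large index $k'$. The new value of $S_0$ is $O(k'\log k')$. By (3.10), the required inequality $\|x_{k'}\|\le e^{-T-S_0}$ holds when $k'$ is large enough. □

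**Remark 1.** For $p=1$, the second order in Theorem 1 is Gay's bound $2^{1/(2n)}$ for Broyden's method with full storage.

**Remark 2.** Condition (EC) is necessary, except possibly at the eigenvalue $1$. Suppose that $Jw=\mu w$ with $w\neq0$, $\mu\ne1$ and $v^\top w=0$. Let $F(x)=Jx$, and let $x_0\neq0$ belong to the real span of $\operatorname{Re}w$ and $\operatorname{Im}w$. This space is invariant under $J$ and orthogonal to $v$. Hence $x_k=K^kx_0$, and $\|x_k\|^{1/k}\to|1-\mu|>0$.

Consequently, when $B_0-F'(x_*)$ is nonsingular, (EC) is *equivalent* to local R-superlinear convergence for all maps satisfying (A1)–(A4) with the given Jacobian at $x_*$.

A single random choice removes (EC) from the hypotheses.

**Theorem 2.** *Let $F$ satisfy* (A1)–(A4), *and let $\bar B$ be any nonsingular matrix, for instance $I$. Draw a diagonal matrix $D$ and a vector $v$ from a distribution with a density on $\mathbb R^{2n}$, and put $B_0=\bar BD$. Then the conclusion of Theorem 1 holds with probability one, with $\varepsilon$ and $c$ depending on the draw. If all eigenspaces of $\bar B^{-1}F'(x_*)$ are one-dimensional, one may take $D=I$ and draw only $v$.*

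*Proof.* Put $A=\bar B^{-1}F'(x_*)$. Almost surely $D$ is nonsingular. The eigenspaces of $J=D^{-1}A$ are then the nontrivial spaces $\ker(A-\mu D)$, where necessarily $\mu\ne0$.

Consider $f(z)=\det(A-\operatorname{diag}z)$ on $\mathbb C^n$. This polynomial is nonzero and has degree at most one in each variable, so it has no repeated factor. Hence the algebraic set

$$Z=\{z:f(z)=0,\ \nabla f(z)=0\}$$

is empty or has dimension at most $n-2$.

If $\dim\ker(A-\mu D)\ge2$, all minors of $A-\mu D$ of order $n-1$ vanish, and so the diagonal of $\mu D$ lies in $Z$. The set of complex multiples of points of $Z$ is contained in a proper algebraic subset of $\mathbb C^n$, whose real points have measure zero.

Almost surely, therefore, every eigenspace of $J$ is a line. Each of these finitely many lines excludes only a proper subspace of vectors $v$. By Fubini's theorem, (EC) holds almost surely. □

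A stronger fact about diagonal scalings, with algebraic multiplicities, is proved in [6].

The following example shows that scales which follow the steps do not give such a result with limited memory.

**Example.** Let $n>m\ge1$, let $S$ be the cyclic shift of coordinates, and let $F(x)=(I-tS)x$ with $0<t<1$. Take $B_0=I$, and let $F(x_0)$ be a nonzero multiple of a coordinate vector. Consider any method with full steps whose matrices are nonsingular and have the form

$$B_k=I+\sum_{i=\max\{0,k-m\}}^{k-1}u_{k,i}s_i^\top .$$

This includes Broyden's method rebuilt from its last $m$ pairs. By induction, $F(x_k)=(tS)^kF(x_0)$ is orthogonal to the preceding $m$ steps, so $B_kF(x_k)=F(x_k)$ and $s_k=-F(x_k)$. Convergence is exactly linear with ratio $t$, however small $t$ and $x_0$ are. In contrast, Theorem 1 applies to this system for almost every fixed $v$.

## §4. Dimension-free Convergence with a Gaussian Scale

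The preceding proof descends through $n$ subspaces, so it gives no information about the early steps on a large system. In this section we study those steps.

We use the plain method, with a standard Gaussian vector $v$ drawn after $F$, $B_0$ and $x_0$ are fixed. We do not assume (EC). Instead we assume

$$\|K\|_{\rm F}\le R,\qquad\|J^{-1}\|\le R \tag{4.1}$$

for some $R\ge1$. No constant in this section depends on $n$. The number $\eta\in(0,1)$ always denotes a failure probability.

For a polynomial $q(t)=\sum q_it^i$, put

$$|q|=\sum_i|q_i|(2R)^i .$$

This norm is submultiplicative, and $\|q(K)\|\le|q|$. For $w\in\mathbb R^n$, define

$$\begin{aligned}
\mathcal K_j(w)&=\operatorname{span}\{w,Kw,\dots,K^{j-1}w\},\qquad n(w)=\dim\mathcal K_n(w),\\
h_j(w)&=\min\{\|\chi(K)w\|:\chi\text{ monic of degree }j\},\\
H_j(v,w)&=\det\big[v^\top K^{i+l}w\big]_{0\le i,l<j}.
\end{aligned}$$

Thus $h_j(w)>0$ exactly when $j<n(w)$.

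We shall repeatedly use the following consequence of Markov's inequality. If $W$ is a fixed subspace, then with probability at least $1-\eta$,

$$|v^\top z|\le\sqrt{\dim W/\eta}\;\|z\|\qquad\text{for all }z\in W. \tag{4.2}$$

**Lemma 5.** *Let $1\le j\le n(w)$. Then $H_j(v,w)\ne0$ almost surely. If $\|w\|\le2R^2$, then with probability at least $1-\eta$, all polynomials $q$ of degree less than $j$ satisfy*

$$|q|\le C(R,j,\eta)\,h_{j-1}(w)^{-j}\max_{0\le i<j}|v^\top K^iq(K)w| .$$

*Proof.* Let $u$ be a unit vector in $\mathcal K_j(w)$ orthogonal to $\mathcal K_{j-1}(w)$. The matrix defining $H_j(u,w)$ vanishes above its antidiagonal, so $|H_j(u,w)|=h_{j-1}(w)^j$.

Write $v=v'+gu$, where $g$ is standard normal and independent of $v'$. For fixed $v'$, the determinant $H_j(v,w)$ is a polynomial of degree $j$ in $g$ with leading coefficient $H_j(u,w)$. It is therefore nonzero almost surely.

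With probability at least $1-\eta/2$, the distance from $g$ to every root is at least $\eta/(2j)$. In that case

$$|H_j(v,w)|\ge\big(\eta\,h_{j-1}(w)/(2j)\big)^j .$$

With probability at least $1-\eta/2$, all entries of the matrix are bounded by a constant $C(R,j,\eta)$. Cramer's rule completes the proof. □

We next identify the residuals with products of Lanczos polynomials and powers of $K$. This description is familiar for IDR methods [15].

**Lemma 6.** *Let $F(x)=Jx$, and put $r_k=Jx_k$, so that $r_1=Kr_0$. Almost surely the plain method does not break down, and the following statements hold. Let $k=2j+\iota$ with $\iota\in\{0,1\}$, put $w=r_\iota$, and suppose that $r_0,\dots,r_{k-1}\ne0$.*

(a) *We have $r_k=K^j\pi(K)w$, where*

$$\deg\pi\le j,\qquad\pi(1)=1,\qquad v^\top K^i\pi(K)w=0\quad(0\le i<j). \tag{4.3}$$

(b) *If $r_k\neq0$, then $j<n(w)$ and $y_k=K^jq(K)Jw$, where $\deg q\le j$ and $v^\top K^iq(K)Jw=0$ for $0\le i<j$.*

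*Proof.* Let $z$ be any of the deterministic vectors $r_0,r_1,Jr_0,Jr_1$. By Lemma 5, almost surely the following implication holds for every $j$ and every $q$ of degree at most $j$:

$$v^\top K^iq(K)z=0\ \text{ for }0\le i<\min\{j+1,n(z)\}\quad\Longrightarrow\quad q(K)z=0. \tag{4.4}$$

If $j\ge n(z)$, one first reduces $q$ modulo the minimal polynomial of $z$.

By Lemma 1, as long as the method is defined,

$$r_{k+1}=K\big((1-\gamma_k)r_k+\gamma_kr_{k-1}\big),\qquad\gamma_k=\frac{v^\top r_k}{v^\top y_{k-1}}\qquad(k\ge1). \tag{4.5}$$

The vector in parentheses is orthogonal to $v$. Write $r_k=P_k(K)r_0$, where

$$P_0=1,\qquad P_1=t,\qquad P_{k+1}=t\big((1-\gamma_k)P_k+\gamma_kP_{k-1}\big).$$

Induction shows that $P_k(1)=1$, that $P_k$ contains only powers $t^i$ with $\lceil k/2\rceil\le i\le k$, and that

$$v^\top(t^{-i}P_k)(K)\,r_0=0\qquad(1\le i\le\lfloor k/2\rfloor).$$

This is (a). Factoring $P_{k+1}-P_k=t^{j+\iota}(1-t)q$ gives the representation in (b).

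Now let $r_k\ne0$. By (a) and (4.4), we have $j<n(w)$ and $v^\top r_k\ne0$. Since

$$v^\top r_k=-(1+v^\top b_k)\,v^\top s_k, \tag{4.6}$$

it follows that $v^\top s_k\ne0$. In particular $y_k=Js_k\neq0$, so (b) and (4.4) give $v^\top y_k\ne0$. Thus the next update is defined. □

The normalization $\pi(1)=1$ could make $\pi$ very large. We show that, with high probability, its size is at most exponential in $j$.

We use the inequality of Carbery and Wright [5, Theorem 8] in the following form. There is an absolute constant $C_0$ such that every nonzero polynomial $Q$ of degree at most $j$ in a standard Gaussian vector satisfies

$$\Pr\big\{|Q|^{1/j}\le\alpha\,\mathrm E|Q|^{1/j}\big\}\le C_0\alpha\qquad(\alpha>0). \tag{4.7}$$

In (4.7), $|Q|$ denotes the absolute value.

**Lemma 7.** *There is a constant $\Gamma=\Gamma(R,\eta)\ge1$ with the following property. If $1\le j\le n(w)$, then with probability at least $1-\eta$, every polynomial satisfying* (4.3) *has $|\pi|\le\Gamma^j$.*

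*Proof.* Since $H_j(v,w)\neq0$ almost surely, $\pi$ has degree exactly $j$. Let $C_\pi$ be its companion matrix. Condition (4.3) gives

$$[v^\top K^{i+l+1}w]_{0\le i,l<j}=[v^\top K^{i+l}w]_{0\le i,l<j}\,C_\pi .$$

Hence $H_j((\zeta I-K)^\top v,w)=H_j(v,w)\det(\zeta I-C_\pi)$, a classical identity (see [3]).

Put $\Phi(\mu)=H_j((J+\mu K)^\top v,w)=\sum_{i=0}^j\Phi_i\mu^i$. By homogeneity of $H_j$ in its first argument,

$$\pi(\zeta)=\frac{\zeta^j\,\Phi(1-1/\zeta)}{\Phi(0)},\qquad\text{so that}\qquad|\pi|\le(2R+1)^j\,\frac{\sum_i|\Phi_i|}{|\Phi(0)|}. \tag{4.8}$$

Let $\alpha\in(0,1)$, $a=\alpha/(6R^2)$ and $M=\mathrm E|\Phi(0)|^{1/j}>0$. Put $L=KJ^{-1}$, so that $\|L\|_{\rm F}\le R^2$. The variable $\Phi(\mu)$ is obtained from $\Phi(0)$ by replacing $v$ with $(I+\mu L)^\top v$.

For real $\mu$ with $|\mu|\le a$, the covariance $\Sigma$ of this vector satisfies $\|\Sigma-I\|_{\rm F}\le3aR^2=\alpha/2$. Its relative entropy with respect to the standard Gaussian is

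$$\tfrac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\le\tfrac12\|\Sigma-I\|_{\rm F}^2 .$$

By Pinsker's inequality, the total variation distance between the two laws is at most $\alpha$. Markov's inequality now gives

$$\Pr\{|\Phi(\mu)|>(M/\alpha)^j\}\le2\alpha\qquad(|\mu|\le a).$$

Apply Fubini's theorem and Markov's inequality once more. With probability at least $1-4\alpha$, the closed set

$$\{\mu\in[-a,a]:|\Phi(\mu)|\le(M/\alpha)^j\}$$

has measure at least $a$. It then contains points $\mu_0,\dots,\mu_j$ with $|\mu_i-\mu_l|\ge|i-l|a/j$. Lagrange interpolation at these points gives

$$\sum_i|\Phi_i|\le\Big(\frac M\alpha\Big)^j\sum_{i=0}^j\frac{2^j(j/a)^j}{i!\,(j-i)!}\le\Big(\frac{4eM}{a\alpha}\Big)^j .$$

On the other hand, (4.7) shows that $|\Phi(0)|\ge(\alpha M)^j$ with probability at least $1-C_0\alpha$. Take $\alpha=\eta/(C_0+4)$ and substitute both bounds into (4.8). □

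It remains to show that the orthogonality relations in (4.3) make $K^j\pi(K)w$ smaller than any exponential. We begin with vectors that generate a small invariant subspace. No separation of eigenvalues is assumed.

**Lemma 8.** *Let $m\ge1$, $\theta=(m+1)^{-m}$ and $\delta\in(0,1)$. Suppose that $\|w\|\le1$ and $n(w)\le m$. Then, with probability at least $1-\eta$, every real polynomial $q$ with*

$$|q|\le1,\qquad|v^\top K^iq(K)w|\le\delta\quad(0\le i<m)$$

*satisfies $\|q(K)w\|\le C(R,m,\eta)\,\delta^\theta$.*

*Proof.* Put $\tau_0=\delta^\theta$ and $\tau_l=\tau_{l-1}^{m+1}$, so that $\tau_m=\delta$. Let $l$ be the least index with $h_l(w)\le\tau_l$. It is deterministic, and $l\le n(w)$. If $l=0$, then $\|q(K)w\|\le\|w\|\le\tau_0$, and we are done.

Let $l\ge1$, and let $\chi$ be the characteristic polynomial of the orthogonal compression of $K$ to $\mathcal K_l(w)$. Its roots have modulus at most $R$. The Cayley–Hamilton theorem gives $\chi(K)w\perp\mathcal K_l(w)$, so $\|\chi(K)w\|=h_l(w)$.

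Write $q=\chi q_1+q_0$ with $\deg q_0<l$. Taking the quotient by a factor $t-\zeta$ with $|\zeta|\le R$ does not increase $|\cdot|$, as one checks on monomials. Hence $|q_1|\le1$, and

$$\|q(K)w-q_0(K)w\|\le\tau_l .$$

Apply (4.2) to $\mathcal K_n(w)$ and Lemma 5 with $j=l$, each with failure probability $\eta/2$. The first gives

$$|v^\top K^iq_0(K)w|\le\delta+C\tau_l\le C\tau_l\qquad(0\le i<l).$$

Since $h_{l-1}(w)>\tau_{l-1}$, the second then gives $|q_0|\le C\tau_{l-1}^{-m}\tau_l=C\tau_{l-1}$. Therefore $\|q(K)w\|\le C\tau_0$. □

For the general case we use two spectral facts. By Schur's inequality, at most $R^2/\varepsilon^2$ eigenvalues of $K$, counted with multiplicity, have modulus at least $\varepsilon$. Moreover, if $\zeta$ is at distance $\delta>0$ from the spectrum of $K$, then

$$\|(\zeta I-K)^{-1}\|\le\frac1\delta\exp\Big(\frac12+\frac{R^2}{2\delta^2}\Big). \tag{4.9}$$

This is a form of Carleman's resolvent inequality; see [1].

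**Lemma 9.** *Let $\varepsilon\in(0,1)$, $j\ge1$ and $w\in\mathbb R^n$. With probability at least $1-\eta$, every real polynomial satisfying* (4.3) *obeys*

$$\|K^j\pi(K)w\|\le C(R,\varepsilon,\eta)\,\varepsilon^j\,|\pi|\,\|w\| .$$

*Proof.* The condition $\pi(1)=1$ is not needed, so we normalize $|\pi|=\|w\|=1$. Constants in this proof depend only on $R,\varepsilon,\eta$. It suffices to consider $j$ larger than such a constant.

Put $m=\lceil4R^2/\varepsilon^2\rceil$. Dividing $[\varepsilon/2,\varepsilon]$ into $m+1$ equal intervals, we find a radius $\rho$ in it such that the circle $|\zeta|=\rho$ is at distance at least $\varepsilon/(4m+4)$ from the spectrum. Let $\Pi$ be the spectral projection belonging to the eigenvalues outside this circle. It is real and has rank at most $m$. Cauchy's formula and (4.9) give

$$\|K^i(I-\Pi)\|\le C\varepsilon^i\qquad(i\ge0). \tag{4.10}$$

In particular, $\|\Pi\|\le C$.

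With $\theta=(m+1)^{-m}$, define $\varepsilon'<\varepsilon/2$ by

$$2R(2\varepsilon')^\theta=\varepsilon .$$

Construct $m'$, $\rho'$ and $\Pi'$ from $\varepsilon'$ in the same way. Let $\psi$ be the real monic polynomial whose roots are the eigenvalues in $\rho'<|\zeta|<\rho$, counted with algebraic multiplicity. Then

$$\deg\psi\le m',\qquad|\psi|\le C,\qquad\psi(K)(\Pi'-\Pi)=0 .$$

On the range of $\Pi$, the matrix $\psi(K)$ has an inverse of norm at most $C$. This follows by integrating $\psi(\zeta)^{-1}(\zeta I-K)^{-1}$ over the boundary of the annulus $\rho<|\zeta|<2R$.

Put $q=t^{j-m-m'}\psi\pi$, so that $|q|\le C(2R)^j$. For $0\le i<m$, the polynomial $t^{i+j-m-m'}\psi$ has degree less than $j$. Hence (4.3) gives $v^\top K^iq(K)w=0$, and therefore

$$v^\top K^iq(K)\Pi w=-v^\top K^iq(K)(I-\Pi')w .$$

The vector multiplied by $v^\top$ on the right lies in the fixed space $\mathcal K_{2j}((I-\Pi')w)$. Its norm is at most $C(\varepsilon')^j$, by the analogue of (4.10) for $\Pi'$. By (4.2), with probability at least $1-\eta/2$,

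$$|v^\top K^iq(K)\Pi w|\le C\sqrt j\,(\varepsilon')^j\le(2\varepsilon')^j\qquad(0\le i<m).$$

Divide $q$ and $\Pi w$ by their deterministic norm bounds, which we take to be at least one. Apply Lemma 8 with $\delta=(2\varepsilon')^j$ and failure probability $\eta/2$. We obtain

$$\|q(K)\Pi w\|\le C(2R)^j(2\varepsilon')^{\theta j}=C\varepsilon^j .$$

Inverting $\psi(K)$ on the range of $\Pi$ and multiplying by $K^{m+m'}$ gives $\|K^j\pi(K)\Pi w\|\le C\varepsilon^j$. The complementary component is bounded by (4.10). □

**Theorem 3.** *For every $R\ge1$ and $\lambda,\eta\in(0,1)$, there is an integer $k_*=k_*(R,\lambda,\eta)$ with the following property. In any dimension, let $F$ be affine, let* (4.1) *hold, and let $x_0$ be arbitrary. Then the plain method with a standard Gaussian scale is almost surely well-defined, and*

$$\Pr\big\{\|x_k-x_*\|\le\lambda^k\|x_0-x_*\|\big\}\ge1-\eta\qquad\text{for each }k\ge k_* .$$

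*Proof.* Write $k=2j+\iota$ and $w=r_\iota$ as in Lemma 6. If $j\ge n(w)$, then $r_k=0$ almost surely.

Otherwise take $\Gamma$ from Lemma 7, and apply Lemma 9 with $\varepsilon=\lambda^2/(2\Gamma)$. Use failure probability $\eta/2$ in each. With probability at least $1-\eta$,

$$\|r_k\|\le C\,2^{-j}\lambda^{2j}\|w\| .$$

Since $\|x_k\|\le R\|r_k\|$ and $\|w\|\le2R^2\|x_0\|$, the assertion follows as soon as $2R^3C\,2^{-j}\le\lambda$. □

Finally we return to nonlinear systems. Continuity alone does not give a uniform result, because the linear iteration may be close to early termination. In that case we stop the comparison early.

**Theorem 4.** *For every $R\ge1$ and $\lambda,\eta\in(0,1)$, there is an integer $k^*=k^*(R,\lambda,\eta)$ such that, for each $k\ge k^*$, there exists $\omega=\omega(R,\lambda,\eta,k)>0$ with the following property.*

*In any dimension, let* (A1)–(A3) *and* (4.1) *hold. Suppose that $F$ is defined and satisfies*

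$$\big\|B_0^{-1}F(x)-J(x-x_*)\big\|\le\omega\|x-x_*\|\qquad\text{whenever }\|x-x_*\|\le\|x_0-x_*\|/\omega. \tag{4.11}$$

*Then, with probability at least $1-\eta$, the plain method with a standard Gaussian scale produces an iterate $x_l$ with $l\le k$ and*

$$\|x_l-x_*\|\le\lambda^k\|x_0-x_*\| .$$

Condition (4.11) holds for all $x_0$ sufficiently close to $x_*$. Under (A4), the required distance depends only on $\omega$, $p$, $\varepsilon_{\rm c}$ and the Hölder constant of $B_0^{-1}F'$.

*Proof.* We obtain failure probability $3\eta$, which suffices. We may assume $x_0\neq0$. Replacing $F(x)$ by $F(tx)/t$, we may also assume $\|Jx_0\|=1$, so that $1/(2R)\le\|x_0\|\le R$.

Bars denote the quantities generated for the linear map $Jx$ from the same $x_0$ and $v$. Put $r_i=J\bar x_i$. For $i=2j+\iota$, define the deterministic number $\hat h_i=h_j(r_\iota)$. Note that $\hat h_0=1$.

*Step 1: bounds for the linear run.* Let $1\le l\le k$, and suppose that $\hat h_0,\dots,\hat h_{l-1}\ge\tau>0$. We claim that, with probability at least $1-\eta$,

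$$|v^\top\bar s_i|,\ |v^\top\bar y_i|\ge C_\tau^{-1}\quad(i<l),\qquad\|\bar x_i\|\le C_\tau\quad(i\le l),\qquad\|r_l\|\le C_\tau\hat h_l, \tag{4.12}$$

where $C_\tau$ depends only on $R,k,\eta,\tau$. The constants $C$ in this step have the same dependence.

Apply (4.2) to $\mathcal K_{k+2}(x_0)$, which contains every vector multiplied by $v^\top$ below. For each $i=2j+\iota<l$, apply Lemma 5 with order $j+1$ to $r_\iota$ and to $Jr_\iota$, noting that $h_j(Jr_\iota)\ge\tau/R$. Divide the failure probability among these at most $2k+1$ events.

The representations in Lemma 6, together with $|\pi|\ge\pi(1)=1$, then give

$$1\le C|v^\top r_i|,\qquad\|\bar y_i\|\le C|v^\top\bar y_i|\qquad(i<l).$$

In particular, the linear run does not terminate before step $l$.

Suppose inductively that $\bar x_i$, $\bar b_i$ and $\bar d_i$ have norms at most $C$. By (4.6), with constants increasing from one inequality to the next,

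$$1\le C|v^\top\bar s_i|\le C\|\bar s_i\|\le C\|\bar y_i\|\le C|v^\top\bar y_i| .$$

Lemma 1 now bounds $\bar x_{i+1}$, $\bar b_{i+1}$ and $\bar d_{i+1}$. This proves the first two parts of (4.12). It also bounds the coefficients $\gamma_i$ in (4.5), so the polynomial $\pi$ belonging to $r_l$ satisfies $|\pi|\le C$.

Write $l=2j+\iota$. If $j=0$, then $\|r_l\|=\hat h_l$. Otherwise write $\pi=a\chi+q_0$, where $\chi$ is a monic polynomial attaining $h_j(r_\iota)$, $|a|\le C$ and $\deg q_0<j$. By (4.3),

$$|v^\top K^iq_0(K)r_\iota|\le C\hat h_l\qquad(0\le i<j).$$

The instance of Lemma 5 used for the index $l-2$ gives $|q_0|\le C\hat h_l$. Hence $\|r_l\|\le C\hat h_l$, and (4.12) is proved.

*Step 2: the stopping index.* Take $k^*=\max\{1,k_*(R,\lambda/2,\eta)\}$. Define

$$\tau_0=1,\qquad\tau_i=\min\Big\{\tau_{i-1},\ \frac{\lambda^k}{4R^2C_{\tau_{i-1}}}\Big\}\qquad(1\le i\le k).$$

Let $l$ be the first index in $\{1,\dots,k\}$ with $\hat h_l<\tau_l$. If there is none, put $l=k$. This choice is deterministic, and Step 1 applies with $\tau=\tau_{l-1}$. In the first case (4.12), and in the second case Theorem 3, gives

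$$\|\bar x_l\|\le\tfrac12\lambda^k\|x_0\|. \tag{4.13}$$

Thus (4.12) and (4.13) hold together with probability at least $1-2\eta$. From now on, constants depend only on $R,\lambda,\eta,k$.

*Step 3: the nonlinear run.* Let $W$ be spanned by $\mathcal K_{k+2}(x_0)$ and those of $F(x_0),\dots,F(x_{l-1})$ that are defined. By Lemma 1, each $F(x_i)$ is determined by the products of $v$ with the preceding vectors in this list.

Orthonormalize the list in order. Conditionally on the earlier products, the product of $v$ with each new orthonormal vector is standard normal. The projection of $v$ onto $W$ therefore has expected squared norm at most $2k+2$. With probability at least $1-\eta$, it follows that $|v^\top z|\le C\|z\|$ for all $z\in W$.

On the intersection of our three events, we show by induction that

$$\|x_i-\bar x_i\|\le C\omega\qquad(i\le l),$$

provided that $\omega$ is small enough. Suppose this is known up to an index $i<l$. These iterates are bounded, so they lie in the ball in (4.11). Hence the differences $F(x_{i'})-r_{i'}$ for $i'\le i$ have norm at most $C\omega$.

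All these differences, and the differences $x_{i'}-\bar x_{i'}$, belong to $W$. Thus the denominators in (2.5) differ from their linear counterparts by at most $C\omega$, and by (4.12) they stay bounded away from zero. The formula

$$x_{i+1}=x_i-F(x_i)-d_i\,v^\top F(x_i)$$

then gives the estimate for $i+1$. There are at most $k$ induction steps, so the constants remain uniform.

Finally, decrease $\omega$ so that $C\omega\le\lambda^k/(4R)$. Since $\|x_0\|\ge1/(2R)$, the conclusion follows from (4.13). □

## §5. Concluding Remarks

The classical theory asks the scale to line up with the step, so that $B_k$ becomes accurate along the steps. We have shown that R-superlinear convergence can be obtained by a different mechanism. Under (A1)–(A4) and the safeguard (2.1), it suffices to use one fixed scale that is orthogonal to no eigenvector of $B_0^{-1}F'(x_*)$. One stored correction vector then replaces the secant matrix. For a Gaussian scale, Theorems 3 and 4 show under (4.1) that the acceleration does not depend on exhausting the dimension.

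These results have limits. We do not claim Q-superlinear or monotone convergence. The neighborhood in Theorem 1 depends on the problem and on $v$, and it may be very small. The constants in Section 4 are independent of $n$ but large, Theorem 4 covers only a finite horizon, and exact arithmetic is assumed throughout. We do not know whether the order $(1+p)^{1/(2n)}$ also holds on runs with infinitely many skipped updates.
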